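# The Critical Hole Size in Least-Squares Progressive Iterative Approximation with Tensor-Product B-Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares progressive iterative approximation (LSPIA) converges even when holes in the data make the fitting system singular [Lin, Cao and Zhang, 2017]. That result says neither which holes matter nor how many iterations are needed. In this paper, we show that B-spline patches and solids of every degree have the same critical hole radius: half a knot span in the $\ell^1$ distance. Assume uniform knots, a bounded number of data points per knot cell, and well-sampled boundary cells. At any fixed radius below the critical one, the system is nonsingular, and LSPIA with $n$ control points reaches accuracy $\delta$ in $O(n\log(1/\delta))$ operations. At any fixed radius above it, fitting problems with $O(M^2)$ control points encode all $M\times M$ linear systems with entries $\pm1$. For arbitrary simple interior knots, the same radius, measured in coordinates adapted to the knots, is the sharp bound for nonsingularity.

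## 1. Introduction

Data sets in geometric modeling are often large and unevenly distributed. LSPIA [1] fits a B-spline to such data by repeatedly moving each control point by a weighted average of the nearby fitting errors. The cost of one step is proportional to the size of the data. Holes in the data can make the fitting system singular, and Lin, Cao and Zhang [2] proved that the iteration converges in this case too.

The motivation of this paper is the use of LSPIA on very large problems, such as images with holes [3] and solids built from tetrahedral meshes [4]. For these, the number of steps should not grow with the size of the problem. The usual convergence rate is expressed through the smallest nonzero eigenvalue of the system, which cannot be read from the geometry of the data. We therefore ask how large the holes may be.

The answer is a sharp threshold at the $\ell^1$ radius of half a knot span. Suppose that the knots are uniform, the number of data points per cell is bounded, and the boundary cells are well sampled.

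- Below the threshold, LSPIA converges at a rate independent of the number of control points (Theorem 1). A local form of this estimate holds for singular systems, away from the boundary and the large holes (Theorem 2).
- At any radius above the threshold, fitting patches or solids is at least as hard as solving dense linear systems with entries $\pm1$, whatever algorithm is used (Theorem 3).

For non-uniform simple knots, we construct coordinates in which the same radius is the sharp bound for nonsingularity, with no further assumption on the data (Theorem 4).

For curves, nonsingularity is decided by the Schoenberg–Whitney theorem [5, 6, 7], and gaps shorter than one uniform knot span give stable sampling [8]. In several variables, stability is known for sufficiently dense data [9], and conditions of Schoenberg–Whitney type describe what can be achieved after perturbing the points [10]. Few results guarantee full rank for given scattered points, as noted in [11]. A derivative bound gives a sufficient radius, for instance $1/3$ for cubic splines with uniform knots, away from the boundary. As far as we know, neither the sharp radius nor the change in computational difficulty at that radius has been established before.

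The closest model for our positive results is Beurling's gap theorem for bandlimited functions [12]. We borrow the method of examining a function near its maximum from Olevskii and Ulanovskii [13]; Dubiner [14] introduced a related distance for polynomials. For equally spaced knots, Lemma 1 also follows from Kolmogorov's comparison theorem and the Tikhomirov–Subbotin inequality (see [15]). Lemma 3 is a quantitative case of a known principle for banded matrices [16]. Theorem 3 is in the spirit of the reductions of Kyng and Zhang [17], and the coordinates in Theorem 4 imitate the phase functions of de Branges [18].

The paper is organized as follows. Section 2 treats holes below the critical size, and Section 3 treats holes above it. Section 4 deals with non-uniform knots. Section 5 gives an example, and Section 6 concludes.

## 2. The iterative format and its convergence rate

Let $\Omega=[0,K_1]\times\cdots\times[0,K_d]$, where the $K_\nu$ are positive integers. The cases $d=1,2,3$ are curves, patches and solids. In Sections 2 and 3 the knots are the integers, with Bézier end conditions, and the degree in each variable is $p\ge1$. A spline is written as
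$$s(t)=\sum_i P_iB_i(t),$$
where the multi-index $i$ runs over the $n$ control points. The coordinates of the control points are iterated independently, so we take $P_i$ to be real.

Given data $Q_j$ with parameters $t_j\in\Omega$, let $A=(B_i(t_j))_{j,i}$ and $\Lambda=\operatorname{diag}\big(1/\sum_jB_i(t_j)\big)$. The LSPIA format of [2] is
$$P^{(k+1)}=P^{(k)}+\Lambda A^T\big(Q-AP^{(k)}\big).\tag{1}$$
A control point whose column in $A$ is zero is never moved, and is omitted from (1). Put
$$\|P\|_\Lambda=\|\Lambda^{-1/2}P\|_2,\qquad H=\Lambda^{1/2}A^TA\Lambda^{1/2}.$$
The symmetric matrix $H$ is similar to $\Lambda A^TA$, so its eigenvalues lie in $[0,1]$ by [2, Lemma 1]. For every least-squares solution $P^*$, Eq. (1) gives
$$\Lambda^{-1/2}\big(P^{(k)}-P^*\big)=(I-H)^k\,\Lambda^{-1/2}\big(P^{(0)}-P^*\big).\tag{2}$$
For $0<\delta\le\frac12$, we call $P$ a *fit of accuracy $\delta$* if $\|A(P-P^*)\|_2\le\delta\|Q\|_2$. This does not depend on the choice of $P^*$. Costs are counted in arithmetic operations.

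The *hole radius* of the data in a closed set $\Omega'\subset\Omega$ is
$$\max_{t\in\Omega'}\ \min_j\ |t-t_j|_1 ,$$
where $|\cdot|_1$ is the $\ell^1$ norm. If no set is named, $\Omega'=\Omega$.

A *cell* is a closed unit cube of the knot grid. The data are *$\rho$-regular* if the following two conditions hold.

- Every cell contains at most $\rho$ parameters.
- On every cell $\Delta$ meeting the boundary of $\Omega$, all polynomials $g$ of degree at most $p$ in each variable satisfy $\max_\Delta|g|\le\rho\max_{t_j\in\Delta}|g(t_j)|$.

The second condition holds, for example, when each boundary cell contains an equally spaced grid of $(p+1)^d$ parameters and $\rho$ is large enough in terms of $p$ and $d$.

We call $B_i$ *interior* if it has no repeated knot in any direction. Every other B-spline is nonzero on some boundary cell. The B-splines that are nonzero on a cell $\Delta$ are linearly independent there, and only finitely many local knot configurations occur. Hence, for some $C_0=C_0(p,d)\ge1$,
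$$|P_i|\le C_0\max_\Delta|s|\qquad\text{whenever }B_i\not\equiv0\text{ on }\Delta.\tag{3}$$

Finally, let $E$ be the Euler spline of degree $p$ [19]. It is an even $C^{p-1}$ spline whose knots are one unit apart, with $E(0)=1$ and $E(u+1)=-E(u)$. The jumps of $E^{(p)}$ alternate in sign. Moreover, $E$ decreases strictly on $[0,1]$ and is concave on $[0,\frac12]$, so that
$$E(r)\ge1-2r,\qquad 0\le r\le\tfrac12 .\tag{4}$$
We write $E^{-1}:[-1,1]\to[0,1]$ for the inverse of its restriction to $[0,1]$.

We begin with three lemmas.

**Lemma 1.** *Let $s$ be a compactly supported $C^{p-1}$ spline of degree $p$ on $\mathbb R$, with knots at least one unit apart and $|s|\le1$. Then $\psi=E^{-1}\circ s$ satisfies $|\psi(x)-\psi(y)|\le|x-y|$.*

**Proof:** By scaling and continuity, we may assume $|s|<1$. Suppose that the inequality fails for some $x<y$. Replacing $s$ by $-s$ changes $\psi$ to $1-\psi$, so we may assume $\psi(y)-\psi(x)>y-x$. Then there is an open interval of numbers $\alpha$ with
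$$0<\psi(x)<x-\alpha<y-\alpha<\psi(y)<1 .$$
Choose one for which $E(\cdot-\alpha)$ and $s$ have no common knot, and put $F=E(\cdot-\alpha)-s$. For every integer $l$, the sign of $F(\alpha+l)$ is $(-1)^l$. In addition, $F(x)<0<F(y)$.

Take an integer $L$ so large that $s$ is supported in $(\alpha-L+1,\alpha+L-1)$, and identify the ends of $[\alpha-L,\alpha+L]$. On the resulting circle, $F$ takes alternating signs at $2L+2$ points. Each arc between consecutive points contains a point where $F'$ has the sign of the increment of $F$. Repeating this, the step function $F^{(p)}$ takes alternating signs at $2L+2$ points. Therefore its jumps change sign at least $2L+2$ times around the circle.

On the other hand, $E(\cdot-\alpha)$ contributes $2L$ jumps of alternating sign, and $s$ has at most one knot between two consecutive ones. Inserting one number between two numbers of opposite sign does not increase the number of sign changes. So there are only $2L$ sign changes, a contradiction. $\Box$

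**Lemma 2.** *Let $s$ be a combination of interior B-splines. If the hole radius in the support of $s$ is at most $r<\frac12$, then*
$$\max_j|s(t_j)|\ \ge\ E(r)\max_\Omega|s| .$$

**Proof:** Extend $s$ by zero. If $s\ne0$, normalize it so that $|s|\le1$ and $s(t^*)=1$ for some $t^*$. Lemma 1 applies on every line parallel to a coordinate axis. Changing one coordinate at a time, we obtain $E^{-1}(s(t))\le|t-t^*|_1$ for all $t$. Some $t_j$ lies within distance $r$ of $t^*$, and then $s(t_j)\ge E(r)$. $\Box$

**Remark 1.** The proof uses only restrictions to lines. Thus Lemma 2 also holds for combinations of T-spline blending functions of degree $p$ with simple integer knots.

**Lemma 3.** *Let $J$ be a set of indices, and $0<\sigma\le1$. Suppose that $\|AP\|_\infty\ge\sigma\|P\|_\infty$ for all $P$ vanishing outside $J$. Then, for the same $P$,*
$$\|AP\|_2^2\ \ge\ \frac{\sigma^{d+2}}{4(4pd)^d}\,\|P\|_2^2 .$$

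**Proof:** Let $\gamma=p^{-1}\log(1+\sigma/2)\ge\sigma/(3p)$. For each $j$, fix an index $i(j)$ with $B_{i(j)}(t_j)\neq0$. Given an index $i_0$, put $\omega_i=e^{-\gamma|i-i_0|_\infty}$ and $P_i'=\omega_iP_i$.

If $B_i(t_j)\ne0$, then $|i-i(j)|_\infty\le p$, and hence $|\omega_{i(j)}/\omega_i-1|\le\sigma/2$. Since the B-splines form a nonnegative partition of unity,
$$\big|\omega_{i(j)}(AP)_j-(AP')_j\big|\le\tfrac\sigma2\|P'\|_\infty .$$
By the hypothesis applied to $P'$, some $j$ satisfies $\omega_{i(j)}|(AP)_j|\ge\frac\sigma2\|P'\|_\infty\ge\frac\sigma2|P_{i_0}|$. Therefore,
$$P_{i_0}^2\le\frac4{\sigma^2}\sum_je^{-2\gamma|i(j)-i_0|_\infty}(AP)_j^2 .$$
The lemma follows by summing over $i_0$, because
$$\sum_{i\in\mathbb Z^d}e^{-2\gamma|i|_\infty}\le\coth^d(\gamma/d)\le(1+d/\gamma)^d\le(4pd/\sigma)^d.\qquad\Box$$

With these lemmas, we can bound the convergence rate.

**Theorem 1.** *Let the knots be uniform, and let the data be $\rho$-regular with hole radius at most $r<\frac12$. Then $A^TA$ is nonsingular, and*
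$$\|P^{(k)}-P^*\|_\Lambda\le(1-\lambda)^k\,\|P^{(0)}-P^*\|_\Lambda,\qquad \lambda=c\,(1-2r)^{d+2},$$
*where $c>0$ depends only on $p$, $d$ and $\rho$. For fixed $p,d,\rho,r$, LSPIA started from $P^{(0)}=0$ produces a fit of accuracy $\delta$ in $O(n\log(1/\delta))$ operations.*

**Proof:** Take any $P$, with spline $s$, and put $\eta=\|AP\|_\infty$. By regularity and Eq. (3), the coefficients of the non-interior B-splines have modulus at most $C_0\rho\eta$. Removing these terms from $s$ leaves a combination $s_0$ of interior B-splines with $|s_0(t_j)|\le(1+C_0\rho)\eta$. Applying Lemma 2 and Eqs. (3) and (4) to $s_0$, we get
$$\|P\|_\infty\le\frac{C_0(1+C_0\rho)}{1-2r}\,\|AP\|_\infty .$$
The column sums of $A$ are at most $(p+1)^d\rho$. So Lemma 3 gives $\|AP\|_2^2\ge\lambda\|P\|_\Lambda^2$, with $\lambda$ of the stated form. Thus the eigenvalues of $H$ lie in $[\lambda,1]$, and the rate follows from Eq. (2).

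Since $H^{1/2}$ commutes with $I-H$, the same rate holds for $\|A(P^{(k)}-P^*)\|_2$. When $P^{(0)}=0$, its initial value is $\|AP^*\|_2\le\|Q\|_2$. Finally, there are at most $\rho n$ data points, so one step costs $O(n)$. $\Box$

The next theorem allows large holes in other parts of the domain, so $A^TA$ may be singular.

**Theorem 2.** *Let the knots be uniform. Fix an index $i$ and $R\ge0$, and let $J=\{i':|i'-i|_\infty\le R\}$. Suppose that the B-splines indexed by $J$ are interior. Suppose also that, in the union of their supports, the hole radius is at most $r<\frac12$ and every cell contains at most $\rho$ parameters. Then, for every least-squares solution $P^*$,*
$$|P^{(k)}_i-P_i^*|\le C\,(1-\lambda)^{\frac12\min(k,\,R/p)}\,\|P^{(0)}-P^*\|_\Lambda ,$$
*where $C$ and $\lambda\in(0,1)$ depend only on $p,d,\rho,r$.*

**Proof:** By Lemma 2 and Eqs. (3) and (4), the hypothesis of Lemma 3 holds for $J$ with $\sigma=(1-2r)/C_0$. Hence $x^THx\ge\lambda\|x\|_2^2$ for all $x$ vanishing outside $J$. The same hypothesis, applied to the unit vector $e_i$, gives $\Lambda_{ii}\le1/\sigma$.

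The vector $x_l=(I-H)^le_i$ vanishes at indices farther than $pl$ from $i$. So, as long as $pl\le R$,
$$\|x_{l+1}\|_2^2\le x_l^T(I-H)x_l\le(1-\lambda)\|x_l\|_2^2 .$$
For larger $l$ the norm does not increase. By Eq. (2),
$$P_i^{(k)}-P_i^*=\Lambda_{ii}^{1/2}\,x_k^T\Lambda^{-1/2}\big(P^{(0)}-P^*\big),$$
and the Cauchy–Schwarz inequality completes the proof. $\Box$

**Remark 2.** In the singular case, the limit of LSPIA depends on the initial control points [2]. Letting $k\to\infty$ in Theorem 2 shows that, at the control point $i$, this dependence is exponentially small in $R$.

## 3. Fitting systems above the critical size

We now show that slightly larger holes leave room for a dense linear system. The construction places zero data on lines slightly more than one knot span apart. These lines keep the holes small, but leave a coarse grid of free unknowns. Single data points then impose equations on those unknowns.

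We use the Schoenberg–Whitney theorem in the following form [6]. For consecutive B-splines $N_i$ and equally many increasing points $y_i$, the matrix $(N_i(y_j))$ is nonsingular if and only if $N_i(y_i)\ne0$ for all $i$.

Let $L\ge p+3$ and $T\ge2$ be integers, with $L-p$ odd. On the interval $[0,TL+1]$, put
$$u_l=lL\quad(0\le l\le T),\qquad v_l=lL+\tfrac{L+1}2\quad(0\le l<T).$$
Let $Z$ consist of the points
$$u_l+\frac k{p+1}\quad(0\le l\le T,\ 1\le k\le p)$$
and the points
$$z_{l,k}=u_l+\frac12+\frac{kL}{L-p}\quad(0\le l<T,\ 1\le k<L-p).$$
Every point of the interval lies within $\frac{L}{2(L-p)}$ of $Z$. Put $X=Z\cup\{u_0,\dots,u_T\}$.

**Lemma 4.** *Interpolation on $X$ by splines of degree $p$ with integer knots is uniquely solvable, and $\max|s|\le\Gamma\max_X|s|$. Let $\phi_l$ be the spline equal to $1$ at $u_l$ and to $0$ at the other points of $X$. Then $\phi_l$ vanishes on $[u_k,u_k+1]$ for $k\neq l$, and*
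$$\phi_l(v_l)=a,\qquad\phi_{l+1}(v_l)=(-1)^pa,\qquad\phi_k(v_l)=0\quad(k\ne l,l+1).\tag{5}$$
*The numbers $\Gamma$ and $a\ne0$ depend only on $p$ and $L$.*

**Proof:** We represent the spline space by the uniform B-splines $N_i$ with supports $[i-p,i+1]$, where $0\le i\le TL+p$. The proof has three parts.

(1) *Interpolation.* The interval $[u_l,u_l+1]$ contains $p+1$ points of $X$. They determine the polynomial piece there, and hence the coefficients of $N_{lL},\dots,N_{lL+p}$. The remaining B-splines are $N_{lL+p+k}$, with $l<T$ and $1\le k<L-p$. We have
$$z_{l,k}-(u_l+k)=\frac12+\frac{kp}{L-p}\in(0,p+1),\tag{6}$$
so $N_{lL+p+k}(z_{l,k})\neq0$. For each $l$, these coefficients are therefore determined by a nonsingular system of order $L-p-1$. The matrices involved do not depend on $l$ or $T$. This gives the bound $\Gamma$ and the vanishing statements, and shows that $a=\phi_l(v_l)$ does not depend on $l$ or $T$.

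(2) *Symmetry.* On $[u_l,u_l+1]$, the polynomial $\phi_l$ has $p$ symmetrically placed zeros, so $\phi_l(u_l+1)=(-1)^p$. Reflection of $[u_l,u_{l+1}+1]$ about $v_l$ preserves the knots and the points of $Z$. By uniqueness, $\phi_{l+1}(x)=(-1)^p\phi_l(2v_l-x)$ on this interval. Hence $\phi_{l+1}(v_l)=(-1)^pa$.

(3) *The number $a$ is not zero.* On $[0,L]$, the spline $\phi_0$ is a nontrivial combination of $N_0,\dots,N_{L-1}$, and it vanishes at $L-1$ points of $Z$. Since $L-p$ is odd, $v_0$ lies strictly between $z_{0,k^*}$ and $z_{0,k^*+1}$, where $k^*=(L-p-1)/2$. Arrange these $L$ points, including $v_0$, as $y_0<\dots<y_{L-1}$. We check that $y_i\in(i-p,i+1)$.

- The first $p$ points lie in $(0,1)$.
- For $k\le k^*$, we have $y_{p+k-1}=z_{0,k}\in(k,k+p)$, by the equality in (6).
- We have $y_{p+k^*}=v_0=k^*+1+p/2\in(k^*,k^*+p+1)$.
- For $k>k^*$, we have $y_{p+k}=z_{0,k}\in(k,k+p+1)$, by (6).

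Thus $\phi_0$ cannot vanish at all $L$ points, and $a\ne0$. $\Box$

Next, consider unknowns $x(l,l')$ at the vertices of the grid $\{0,\dots,T\}^2$. We allow three kinds of equations.

- A *vertex equation* prescribes one unknown.
- An *edge equation* makes two adjacent unknowns equal.
- A *face equation* has the form $x(l,l')-x(l+1,l')-x(l,l'+1)+x(l+1,l'+1)=0$.

**Lemma 5.** *Let $G\in\{\pm1\}^{M\times M}$, $b\in\mathbb R^M$ and $T=2M+2$. There is a system of such equations whose solutions correspond bijectively to those of $Gy=b$, through $y_k=x(2k,1)$. Its matrix depends only on $G$, it sets all boundary unknowns to zero, and its right-hand side consists of $b$ and zeros. If each equation holds up to an error $\eta$, then $\|Gy-b\|_\infty\le C_1M^2\eta$, with an absolute constant $C_1$.*

**Proof:** Set $x=0$ on the boundary of the grid and at the vertices with two odd coordinates. For $1\le i\le M$, set
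$$x(1,2i)=0,\qquad x(2M+1,2i)=b_i .\tag{7}$$
For $1\le i,k\le M$, write $g=G_{ik}$. Impose the edge equation between $(2k,2i)$ and $(2k+g,2i)$. Impose also the face equations of the two squares containing the edge from $(2k-g,2i)$ to $(2k,2i)$.

Since $x(2k-g,2i\pm1)=0$, these three equations determine $x(2k,2i)$ and are otherwise equivalent to
$$x(2k,2i-1)=x(2k,2i+1)=g\,\big[x(2k+1,2i)-x(2k-1,2i)\big].\tag{8}$$
The first equality says that $x(2k,l')=y_k$ for all odd $l'$. The second, with the first part of (7), says that $x(2k+1,2i)=\sum_{k'\le k}G_{ik'}y_{k'}$. Thus $y$ determines every unknown, and the only remaining condition is $Gy=b$.

If the equations hold up to $\eta$, then (8) holds up to $O(\eta)$. Hence $x(2k,l')=y_k+O(M\eta)$ for odd $l'$, and summation over $k$ gives the last claim. $\Box$

**Theorem 3.** *Let $d\ge2$, $p\ge1$ and $r>\frac12$. There are constants $\rho$ and $C$, depending only on $p,d,r$, with the following property. Given $G\in\{\pm1\}^{M\times M}$ and $b\in\mathbb R^M$, one can construct, in $O(M^2)$ operations, a fitting problem with uniform knots and $n\le CM^2$. Its data are $\rho$-regular with hole radius at most $r$, its parameters depend only on $G$, and:*

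1. *$\dim\ker A^TA=\dim\ker G$, and the data can be interpolated if and only if $Gy=b$ is solvable.*
2. *If $Gy=b$ is solvable, then $M$ values of any fit of accuracy $\delta$ give a vector $y$ with $\|Gy-b\|_2\le CM^{5/2}\delta\,\|b\|_2$.*

*Consequently, suppose that some algorithm fits all $\rho$-regular data with hole radius at most $r$ in $O(n^\beta\log(1/\delta))$ operations, where $\beta\ge1$. Then every solvable system $Gy=b$ can be solved to relative residual $\delta$ in $O(M^{2\beta}\log(M/\delta))$ operations.*

**Proof:** First let $d=2$. Fix $L$ as above with $\frac L{2(L-p)}<r$. Take $T=2M+2$ and $\Omega=[0,TL+1]^2$. Prescribe the value zero at the following parameters:

(a) the points of $X\times X$ with at least one coordinate in $Z$;

(b) equally spaced points on the lines whose first coordinate lies in $Z$, with a fixed spacing small enough to make the hole radius at most $r$;

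(c) an equally spaced grid of $(p+1)^2$ points in every boundary cell.

By Lemma 4, a patch $s$ vanishes at the points (a) if and only if it equals
$$\tilde s(u,v)=\sum_{l,l'}s(u_l,u_{l'})\,\phi_l(u)\phi_{l'}(v).$$
Put $x(l,l')=(-1)^{(p+1)(l+l')}s(u_l,u_{l'})$. By Eq. (5), with known signs,
$$\begin{aligned}
\tilde s(u_l,u_{l'})&=\pm\, x(l,l'),\\
\tilde s(v_l,u_{l'})&=\pm\, a\,[x(l,l')-x(l+1,l')],\\
\tilde s(u_l,v_{l'})&=\pm\, a\,[x(l,l')-x(l,l'+1)],\\
\tilde s(v_l,v_{l'})&=\pm\, a^2\,[x(l,l')-x(l+1,l')-x(l,l'+1)+x(l+1,l'+1)].
\end{aligned}\tag{9}$$
So each equation of Lemma 5 can be imposed by one more data point. We add these points. The resulting data are $\rho$-regular with $\rho$ independent of $M$. Moreover, $n=(TL+p+1)^2$ and $\|Q\|_2=\|b\|_2$.

The patch $\tilde s$ always vanishes at the points (b). When $x$ is zero on the boundary of its grid, $\tilde s$ vanishes on all boundary cells, and hence at the points (c). Therefore the interpolating patches correspond exactly to the solutions in Lemma 5. Applying this both to $b$ and to the zero vector, and using $\ker A^TA=\ker A$, proves statement 1.

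Now let $Gy=b$ be solvable, and let $s$ be a fit of accuracy $\delta$. Since $AP^*=Q$, each residual has modulus at most $\eta=\delta\|b\|_2$. The patch $s-\tilde s$ is bounded by $\eta$ on $X\times X$, and hence by $\Gamma^2\eta$ everywhere. By Eq. (9), all equations of Lemma 5 hold up to $O(\eta)$. Statement 2 follows from that lemma and $\|Gy-b\|_2\le M^{1/2}\|Gy-b\|_\infty$. The last assertion of the theorem follows by requesting the accuracy $\delta/(CM^{5/2})$.

For $d>2$, apply Lemma 4 with $T=2$ in each further direction. Use the product grid in (a), hyperplanes in (b), and $(p+1)^d$ points in (c). Place the system of Lemma 5 in the layer where all further coordinates equal $u_1$, and set the unknowns of the other layers to zero by vertex equations. The argument is unchanged. $\Box$

**Remark 3.** Theorem 3 is a reduction, not an unconditional lower bound. It shows that extending the cost bound of Theorem 1 past $r=\frac12$, by any method, would solve dense $\pm1$ systems in nearly quadratic time regardless of their conditioning. We know of no such solver.

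**Remark 4.** For LSPIA itself, the loss of the rate is unconditional. Take $\frac12<r<1$, so that no column of $A$ is zero, and let $G$ be the $2\times2$ matrix of ones. Then $\ker A$ is spanned by one vector $P$, with spline $s$. Adding a parameter $t$ with $s(t)\ne0$ makes $A^TA$ nonsingular. The smallest eigenvalue of $H$ is then at most $s(t)^2/\|P\|_\Lambda^2$, which tends to zero as $t$ approaches a zero of $s$. Thus the convergence factor can be arbitrarily close to $1$, with $n$ and $\rho$ fixed.

## 4. Non-uniform knot vectors

For non-uniform knots, holes have to be measured in coordinates that follow the knots. We first construct such a coordinate in one variable.

Let $S$ be the space of splines of degree $p$ on $[0,1]$, with $K\ge0$ arbitrary simple interior knots and Bézier end conditions. Its B-splines are $N_0,\dots,N_q$, where $q=K+p$. Let $\Phi$ be any spline of degree $p+1$ with the same simple knots, such that $\Phi^{(p+1)}$ alternates strictly in sign from one knot interval to the next and is positive on the last one.

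**Lemma 6.** *Let $F=\Phi+s$ with $s\in S$. There are no points $x_0<\dots<x_{q+1}$ in $[0,1]$ such that $(-1)^{q+1-l}F(x_l)\le0$ for all $l$. In particular, $F$ has at most $q+1$ zeros.*

**Proof:** Call an increasing sequence of points a *pattern* of a function if the values there alternate weakly in sign and the last one is nonpositive. Suppose that $F$ has a pattern of length $K+p+2$. Applying the mean value theorem $p-1$ times gives a pattern of $F^{(p-1)}$ of length $K+3$.

The piecewise linear function $F^{(p)}$ is nonzero almost everywhere. By integrating it between consecutive points, we find a pattern of $F^{(p)}$ of length $K+2$, with nonzero values and away from the knots. Thus $F^{(p)}$ makes $K+1$ successive moves, alternately rising and falling, and the last move is a fall.

Complete the graph of $F^{(p)}$ by vertical segments at its jumps. Every knot adjoins one rising and one falling linear piece, so each vertical segment can be joined to a piece of the same direction. The graph then consists of $K+1$ monotone stretches, of which the last one rises. Successive moves require distinct stretches in increasing order, and the final fall cannot use the last stretch. So at most $K$ moves are possible, a contradiction. $\Box$

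Choose nodes $0=\tau_0<\dots<\tau_q=1$ with $N_i(\tau_i)\ne0$, for example the Greville abscissae. Let $\mathcal I$ denote interpolation from $S$ at these nodes. Let $U\in S$ satisfy $U(\tau_i)=(-1)^i$, and put
$$V=(-1)^q(\Phi-\mathcal I\Phi),\qquad w=\sqrt{U^2+V^2}.$$

**Lemma 7.** *The function $w$ is positive, and there is a continuous nondecreasing function $\theta$ with $\theta(\tau_i)=i$ such that*
$$U=w\cos\pi\theta,\qquad V=w\sin\pi\theta .$$
*If $s\in S$ and $|s|\le w$, then $\psi=\pi^{-1}\arccos(s/w)$ satisfies $|\psi(x)-\psi(y)|\le|\theta(x)-\theta(y)|$.*

**Proof:** (1) *Existence of $\theta$.* For $x\in(\tau_i,\tau_{i+1})$, apply Lemma 6 to $\Phi-\mathcal I\Phi$ at the nodes together with $x$. This gives $(-1)^iV(x)>0$. Since $U(\tau_i)=(-1)^i$ and $V(\tau_i)=0$, we have $w>0$. The continuous choice of $\theta$ with $\theta(0)=0$ satisfies $\theta(\tau_i)=i$, and $i<\theta<i+1$ on $(\tau_i,\tau_{i+1})$.

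(2) *Monotonicity.* If $\theta$ decreased somewhere, it would take some value $\alpha$, with $\cos\pi\alpha\ne0$, three times between two consecutive nodes. In each of the other $q-1$ intervals between nodes, $\theta-\alpha$ takes an integer value. Then $V\cos\pi\alpha-U\sin\pi\alpha$ has $q+2$ zeros, contrary to Lemma 6.

(3) *The inequality.* As in Lemma 1, we may assume $|s|<w$. If the inequality fails, then, after replacing $s$ by $-s$ if necessary, there are $x<y$ and $\alpha\notin\mathbb Z$ with
$$0<\psi(x)<\theta(x)-\alpha\le\theta(y)-\alpha<\psi(y)<1 .$$
Put
$$F=w\cos\pi(\theta-\alpha)-s=V\sin\pi\alpha+U\cos\pi\alpha-s.$$
There are $q$ integers $l$ with $0<\alpha+l<q$. At a point where $\theta=\alpha+l$, the sign of $F$ is $(-1)^l$. Also $F(x)<0<F(y)$, and $\theta(x),\theta(y)$ lie between $\alpha$ and $\alpha+1$. Hence $F$ alternates in sign at $q+2$ points. The last sign is $(-1)^{l^*}$, where $q-1<\alpha+l^*<q$.

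The coefficient of $\Phi$ in $F$ is $(-1)^q\sin\pi\alpha$, whose sign is $(-1)^{l^*+1}$. Dividing $F$ by this coefficient gives a pattern forbidden by Lemma 6. $\Box$

Now make this construction in each parametric direction. For $t=(t^1,\dots,t^d)\in[0,1]^d$, put
$$\Theta(t)=\big(\theta_1(t^1),\dots,\theta_d(t^d)\big),\qquad W(t)=\prod_{\nu=1}^d w_\nu(t^\nu).$$
The map $\Theta$ sends the grid of nodes to the integer grid, and does not depend on the data. The *adapted hole radius* is $\max_t\min_j|\Theta(t)-\Theta(t_j)|_1$.

**Theorem 4.** *Consider tensor-product splines of any positive degrees, with arbitrary simple interior knots and Bézier end conditions. If the adapted hole radius is at most $r<\frac12$, then every spline $s$ satisfies*
$$\max_t\frac{|s(t)|}{W(t)}\le\frac1{\cos\pi r}\,\max_j\frac{|s(t_j)|}{W(t_j)} .\tag{10}$$
*In particular, $A^TA$ is nonsingular, and the limit of LSPIA does not depend on the initial control points. Conversely, for every $r>\frac12$ there is a finite data set with adapted hole radius at most $r$ for which $A^TA$ is singular.*

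**Proof:** Normalize a nonzero $s$ so that $|s|\le W$ and $s(t^*)=W(t^*)$ for some $t^*$. Fix all coordinates except the $\nu$-th. Then $s/\prod_{\mu\ne\nu}w_\mu$ is a univariate spline bounded in modulus by $w_\nu$, so Lemma 7 applies to it. Changing one coordinate at a time gives
$$\arccos\frac{s(t)}{W(t)}\le\pi\,|\Theta(t)-\Theta(t^*)|_1 .$$
Taking the data parameter nearest to $t^*$ in these coordinates proves Eq. (10).

For the converse, consider the nonzero spline $s(t)=U_1(t^1)$. It vanishes on the hyperplanes where $\theta_1\in\frac12+\mathbb Z$, and every point lies within adapted distance $\frac12$ of one of them. A sufficiently fine finite subset of these hyperplanes is the required data set. $\Box$

## 5. Example

We illustrate the two sides of the threshold with bicubic patches on integer knots.

First, take the lattice
$$\{0.45\,(k,l):\ k,l\in\mathbb Z,\ k+l\text{ even}\},$$
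which has about $2.47$ points per cell. Move each point arbitrarily by at most $0.04$ in the $\ell^1$ distance, keep those in $\Omega$, and add the points of $\frac13\mathbb Z^2$ lying in the boundary cells. The hole radius is at most $0.49$. By Theorem 1, every such system is nonsingular, and the convergence factor of LSPIA has a bound below $1$ that is independent of the displacements and of the size of $\Omega$.

Next, take $L=32$ in Section 3, with spacing $1/20$ for the points (b). The hole radius is at most $16/29+1/40<0.58$. By Theorem 3, patches with $(64M+68)^2$ control points and holes of this size encode every $M\times M$ system with entries $\pm1$.

Finally, the singular example in [2] fits $43994$ points by a tri-cubic solid with $27\times18\times30=14580$ cells. An $\ell^1$ ball of radius $r$ has volume $\frac43r^3$, so its hole radius satisfies $43994\cdot\frac43r^3\ge14580$. This gives $r>0.62$. That example therefore lies above the critical size, however its points are parameterized.

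## 6. Conclusions

In this paper, we identified half a knot span, in the $\ell^1$ distance, as the critical hole radius for least-squares fitting by B-spline patches and solids. For uniform knots and regular data, LSPIA fits in $O(n\log(1/\delta))$ operations at every fixed smaller radius. At every larger radius, the fitting problem contains dense linear systems with entries $\pm1$. For arbitrary simple interior knots, the same radius in adapted coordinates is the sharp bound for nonsingularity. We have not determined the cost at the radius exactly $\frac12$, nor proved a convergence rate that is uniform over non-uniform knot vectors.

## References

[1] C. Deng, H. Lin, Progressive and iterative approximation for least squares B-spline curve and surface fitting, Computer-Aided Design 47 (2014).

[2] H. Lin, Q. Cao, X. Zhang, The convergence of least-squares progressive iterative approximation with singular iterative matrix, arXiv:1707.09109 (2017).

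[3] H. Lin, Z. Zhang, An efficient method for fitting large data sets using T-splines, SIAM J. Sci. Comput. 35 (2013).

[4] H. Lin, S. Jin, Q. Hu, Z. Liu, Constructing B-spline solids from tetrahedral meshes for isogeometric analysis, Comput. Aided Geom. Design 35–36 (2015).

[5] I. J. Schoenberg, A. Whitney, On Pólya frequency functions III, Trans. Amer. Math. Soc. 74 (1953).

[6] C. de Boor, A Practical Guide to Splines, revised ed., Springer, 2001.

[7] S. Tang, Z. Zhao, A note on the rectangular Schoenberg–Whitney theorem for clamped B-splines, arXiv:2610.24425 (2026).

[8] A. Aldroubi, K. Gröchenig, Beurling–Landau-type theorems for non-uniform sampling in shift invariant spline spaces, J. Fourier Anal. Appl. 6 (2000).

[9] A. Aldroubi, H. Feichtinger, Exact iterative reconstruction algorithm for multivariate irregularly sampled functions in spline-like spaces: the $L^p$-theory, Proc. Amer. Math. Soc. 126 (1998).

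[10] O. Davydov, M. Sommer, H. Strauss, On almost interpolation and locally linearly independent bases, East J. Approx. 5 (1999).

[11] M. Ammad, L. Ling, An adaptive Lagrangian B-spline framework for point cloud manifold evolution, arXiv:2601.11051 (2026).

[12] A. Beurling, Local harmonic analysis with some applications to differential operators, in: Collected Works, Vol. 2, Birkhäuser, 1989.

[13] A. Olevskii, A. Ulanovskii, On multi-dimensional sampling and interpolation, Anal. Math. Phys. 2 (2012).

[14] M. Dubiner, The theory of multi-dimensional polynomial approximation, J. Anal. Math. 67 (1995).

[15] N. Korneichuk, Exact Constants in Approximation Theory, Cambridge University Press, 1991.

[16] A. Aldroubi, A. Baskakov, I. Krishtal, Slanted matrices, Banach frames, and sampling, J. Funct. Anal. 255 (2008).

[17] R. Kyng, P. Zhang, Hardness results for structured linear systems, in: Proc. 58th IEEE FOCS, 2017.

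[18] L. de Branges, Hilbert Spaces of Entire Functions, Prentice-Hall, 1968.

[19] I. J. Schoenberg, Cardinal Spline Interpolation, SIAM, 1973.
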